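# Ergodicity and mixing of varying coefficient autoregressions with correlated errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Estimation theory for varying coefficient models with lagged responses and correlated errors assumes that the observed series is stationary and mixing. We derive these properties from a stability condition on the model, without contraction. For stationary Gaussian errors with spectral density $f$, we bound the worst-case rate at which the starting value is forgotten in terms of the masses that $f$ and $1/f$ put on short arcs. Under a monotonicity condition at the frequencies $0$ and $\pi$, the exponent is sharp up to a logarithmic factor, and up to a constant when $f$ is bounded above or below. Uniformly over stable, possibly time-varying models, forgetting occurs if and only if $1/f$ is integrable. It is geometric if and only if the eigenvalues of the error covariance matrices are bounded away from zero and infinity. Under an additional Lipschitz-type condition, every strongly mixing Gaussian error process yields a unique non-anticipative stationary law, which inherits the mixing rate of its inputs up to a nearly exponentially small term. The criterion for forgetting extends to linear errors whose innovations have a positive density with finite Fisher information.

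**Keywords:** varying coefficient models; nonlinear time series; correlated errors; geometric ergodicity; strong mixing; spectral density

**Mathematics Subject Classification:** 62M10, 60G10, 60G15

## 1. Introduction

Threshold effects and amplitude-dependent cycles are common in time series [1]. Many models that describe them are special cases of the varying coefficient model [2]

$$Y_t=\mathbf X_t^\top\boldsymbol\beta(U_t)+\epsilon_t, \tag{1.1}$$

in which $\mathbf X_t$ and $U_t$ may contain lags of $Y_t$ as well as exogenous variables. The coefficient functions have been estimated by local regression [3, 4] and by splines [5]. Montoril et al. [6] and Liu and Yin [7] allowed the errors to be correlated.

The theory in [7] prescribes no form for the correlation. Its condition (C1) asks that the eigenvalues of the error covariance matrix be bounded away from zero and infinity. Its condition (C6), taken from [4], asks that $\{Y_t,\mathbf X_t,U_t\}$ be strictly stationary, with strong mixing coefficients satisfying

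$$\sum_{l\ge1}l^{\nu}\alpha(l)^{1-2/\delta}<\infty\quad\text{for some }\delta>2,\ \nu>1-2/\delta. \tag{1.2}$$

When lags are present, the second condition is a property of the solution of (1.1), and it needs proof. For independent errors, Chen and Tsay [3] established geometric ergodicity by Markov chain methods. For errors with an unspecified correlation there is no finite-dimensional Markov representation.

Several authors have studied dynamics driven by dependent noise. Chan and Goracci [8] treated first-order threshold ARMA models, and Gerencsér and Rásonyi [9] treated red noise. For general stationary Gaussian noise, Hairer [10] gave uniqueness criteria for continuous maps. The integrability of the reciprocal spectral density already appears there. Varvenne [11] obtained polynomial rates in total variation, for dynamics that need not be additive, under decay conditions on the linear representation of the noise. For differential equations with fractional noise, polynomial, stretched exponential and exponential rates were obtained in [12–14] under various contraction conditions. Markov chains in random environments [15, 16] form a related theory, in which independent innovations are part of the model.

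In this study, we ask which error spectra make stable autoregressions ergodic, and at what rate. There are three main results.

1. For Gaussian errors with spectral density $f$, the starting value is forgotten at the rate $\exp\{-c\,b_n\log(1+a_n/b_n)\}$. Here $1/a_n$ and $1/b_n$ are the largest masses that $1/f$ and $f$ put on an arc of length $1/n$. No decay of the correlations is assumed. If $f$ is comparable to a monotone function near $0$ and near $\pi$, this exponent is worst-case optimal up to a logarithmic factor, and in the usual cases up to a constant.

2. For Gaussian errors, condition (C1) of [7] is necessary and sufficient for geometric forgetting, uniformly over stable and possibly time-varying models. Integrability of $1/f$ is necessary and sufficient for uniform forgetting at any rate. The latter criterion also holds for linear errors with regular innovations.

3. For a stable and smooth model with Gaussian errors independent of the exogenous variables, (1.2) holds for the non-anticipative stationary solution whenever it holds for the errors and the exogenous variables. This requirement is also necessary, and no further spectral condition is needed.

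Section 2 introduces the quantity to be bounded and outlines the method. Section 3 states the assumptions and theorems. Section 4 works out two examples, and Section 5 concludes. Proofs are in the Appendix.

## 2. Model and coupling method

Fix $p\ge2$, adding an unused lag if necessary, and put $\mathbf Y_t=(Y_t,\dots,Y_{t-p+1})^\top$. Conditionally on exogenous variables that are independent of the errors, (1.1) has the form

$$Y_t=m_t(\mathbf Y_{t-1})+\epsilon_t,\qquad t\ge1, \tag{2.1}$$

with Borel functions $m_t:\mathbb R^p\to\mathbb R$. We call $m=(m_t)$ a model. The errors $(\epsilon_t)_{t\in\mathbb Z}$ are strictly stationary.

Let $\mathbf Y_0,\mathbf Y_0'$ be two starting values. Let $\zeta$ be a random element of a Polish space, representing information available at time $0$, such as all past errors. The triple $(\zeta,\mathbf Y_0,\mathbf Y_0')$ is *admissible* if it is conditionally independent of $(\epsilon_t)_{t>0}$ given $(\epsilon_t)_{t\le0}$.

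For a class $\mathcal C$ of models, let $\Delta_n(\mathcal C)$ be the smallest number such that

$$d_{\rm TV}\big\{(\zeta,(\mathbf Y_t)_{t\ge n}),\ (\zeta,(\mathbf Y'_t)_{t\ge n})\big\}\le\Delta_n(\mathcal C)\,(1+\mathbb E|\mathbf Y_0|+\mathbb E|\mathbf Y_0'|) \tag{2.2}$$

for all $m\in\mathcal C$ and all admissible triples with finite means. Here $|\cdot|$ is the Euclidean norm, and $d_{\rm TV}\in[0,1]$ is the total variation distance between the two laws. Thus $\Delta_n$ measures the effect of the starting value on the entire future after time $n$.

Integrals over frequencies are taken with respect to $d\lambda/2\pi$ on the circle. A spectral density $f$ therefore satisfies $\operatorname{Cov}(\epsilon_s,\epsilon_t)=\int e^{i(t-s)\lambda}f$. Let $\mathcal P$ be the set of real monic polynomials whose zeros all lie on the unit circle, including $P=1$. Write $|P|$ for $|P(e^{i\lambda})|$, and define

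$$\omega_n(g)=\sup_{I}\int_I g,\qquad a_n(P)=\frac1{\omega_n(|P|^2/f)},\qquad a_n=a_n(1),\qquad b_n=\frac1{\omega_n(f)}, \tag{2.3}$$

where $I$ runs over arcs of length $1/n$. The sequences $a_n(P)$ and $b_n$ are $O(n)$. Zeros of $f$ make $a_n$ small, and poles make $b_n$ small. We have $b_n\to\infty$. We have $a_n\to\infty$ if $1/f$ is integrable, and $a_n=0$ otherwise.

For the upper bound we write $\epsilon=\eta+\xi$, where $\xi$ is independent of $\eta$ and consists of independent perturbations on short blocks. Given $\eta$, the series is a Markov chain in a random environment, and it can be coupled as in [15]. Splitting off a Gaussian component is a classical device, but when $f$ has zeros, no white noise can be split off at all times. The main step is to find a sparse set of about $a_n$ times at which this is possible and at which long excursions of the errors are also unlikely. We obtain that set from the column selection theorem of Kashin and Tzafriri [17].

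## 3. Asymptotic properties

Conditions (A1) and (A2) concern the model, (A3)–(A5) the errors, and (A6) the exogenous variables. Each theorem uses only some of them.

### 3.1. Assumptions

Fix $L\ge3$ and $\gamma\in(0,1)$.

**(A1)** For every real sequence $(z_t)$ and every $s\ge0$, each solution of $y_t=m_t(\mathbf y_{t-1})+z_t$, $t>s$, satisfies
$$|\mathbf y_t|\le L\Big(1+\gamma^{t-s}|\mathbf y_s|+\sum_{k=s+1}^t\gamma^{t-k}|z_k|\Big).$$

**(A2)** $|m_t(\mathbf y)-m_t(\mathbf y')|\le L(1+|\mathbf y|+|\mathbf y'|)^L|\mathbf y-\mathbf y'|$ for all $t,\mathbf y,\mathbf y'$.

**(A3)** The errors are centered and Gaussian, with spectral density $f$ and positive variance.

**(A4)** $\epsilon_t=\sum_{k\in\mathbb Z}\psi_ke_{t-k}$ with $0<\sum\psi_k^2<\infty$. The $e_t$ are i.i.d. with mean $0$ and variance $1$, and have a positive, locally absolutely continuous density with finite Fisher information. Here $f=|\sum\psi_ke^{ik\lambda}|^2$.

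**(A5)** For some $\lambda_*\in(0,1)$, on each of $(0,\lambda_*)$ and $(\pi-\lambda_*,\pi)$, $f$ lies between two positive multiples of a monotone function.

**(A6)** $m_t=m(W_t,\cdot)$, where $m$ is Borel and $(W_t)_{t\in\mathbb Z}$ is a strictly stationary vector series independent of the errors. Almost surely, $(m_t)$ belongs to the class $\mathcal C$ under consideration.

Let $\mathcal M$ be the class of models satisfying (A1), and $\mathcal L$ the subclass that also satisfies (A2).

Condition (A1) holds, for suitable $L$ and $\gamma$, under the Chen–Tsay condition $|m_t(\mathbf y)|\le c_0+\sum_{j=1}^pc_j|y_j|$ with $c_j\ge0$ and $\sum_{j\ge1}c_j<1$. It also holds for bounded perturbations of a stable linear autoregression. We take $L$ and $\gamma$ large enough that $\mathcal M$ contains every model with

$$|m_t(\mathbf y)|\le1+\tfrac14\max(|y_1|,|y_2|). \tag{3.1}$$

Condition (A2) holds for autoregressions with bounded Lipschitz coefficient functions. Condition (A3) is a special case of (A4).

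### 3.2. Theoretical results

Below, $c$ and $C$ are positive constants that do not depend on $n$.

**Theorem 3.1:** Assume (A3). Let $P\in\mathcal P$ be such that $|P|^2/f$ is integrable. Then
$$\Delta_n(\mathcal L)\le C\exp\Big\{-c\,b_n\log\Big(1+\frac{a_n(P)}{b_n}\Big)\Big\}.$$
If $P=1$, the same bound holds for $\Delta_n(\mathcal M)$.

**Theorem 3.2:** Assume (A3) and (A5). Then
$$\Delta_n(\mathcal M)\ge c\,e^{-Ca_n},\qquad \Delta_n(\mathcal M)\ge\Delta_n(\mathcal L)\ge c\exp\Big\{-C\,b_n\log\Big(1+\frac n{b_n}\Big)\Big\}.$$

**Remark 1.** Assume (A3), (A5) and $\int1/f<\infty$. For large $n$, the two theorems give
$$c\,b_n\log(1+a_n/b_n)\le-\log\Delta_n(\mathcal M)\le C\min\{a_n,\ b_n\log(1+n/b_n)\}.$$
The two sides differ by at most a factor of order $\log n$. They have the same order in each of the following cases.

- If $f$ is bounded, the order is $a_n$.
- If $1/f$ is bounded, the order is $b_n\log(1+n/b_n)$.
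- If $a_n$ and $b_n$ are of the order of powers of $n$, as for seasonal and Gegenbauer fractional errors, the order is $a_n$ when $a_n=O(b_n)$ and $b_n\log n$ otherwise.

For the smooth class $\mathcal L$, under (A3) and (A5), the order is $b_n\log(1+n/b_n)$ whenever $f\ge c|P|^2$ for some $P\in\mathcal P$.

The next result needs neither Gaussian nor linear errors. We write $P*v$ for the sequence $\sum_kP_kv_{t-k}$, where the $P_k$ are the coefficients of $P$.

**Theorem 3.3:** Let the errors be stationary and ergodic with $\mathbb E|\epsilon_0|<\infty$, and let $P\in\mathcal P$. Suppose that, for every finitely supported real sequence $v$, the law of $\epsilon+P*v$ is absolutely continuous with respect to that of $\epsilon$. Then $\Delta_n(\mathcal L)\to0$. If $P=1$, then also $\Delta_n(\mathcal M)\to0$.

The following criteria do not require (A5).

**Theorem 3.4:** Under (A4), and in particular under (A3):

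(i) $\Delta_n(\mathcal M)\to0$ if and only if $\int1/f<\infty$.

(ii) $\Delta_n(\mathcal L)\to0$ if and only if $\int|P|^2/f<\infty$ for some $P\in\mathcal P$.

In either case, if the condition fails, then $\Delta_n\ge2/3$ for every $n$. Moreover, under (A3):

(iii) $\Delta_n(\mathcal M)\le Ce^{-cn}$ for some $c,C>0$ if and only if the eigenvalues of $\mathbf V_n=\operatorname{Cov}(\epsilon_1,\dots,\epsilon_n)$ are bounded away from zero and infinity, uniformly in $n$.

We turn to stationary solutions. Call $(\epsilon_t,W_t)$ the *inputs*. A solution on $\mathbb Z$ is *non-anticipative* if, for every $s$, $(Y_t)_{t\le s}$ is conditionally independent of the inputs after time $s$ given the inputs up to time $s$. This is the notion used in [10]. Let $\alpha_0$ denote the strong mixing coefficients of the inputs.

**Theorem 3.5:** Let $\mathcal C$ be $\mathcal M$ or $\mathcal L$. Assume (A6), $\mathbb E|\epsilon_0|<\infty$ and $\Delta_n(\mathcal C)\to0$. Then there is a non-anticipative solution such that $\{Y_t,W_t,\epsilon_t\}$ is strictly stationary, and the law of this process is unique. Its strong mixing coefficients satisfy
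$$\alpha_0(2n+1)\le\alpha(2n+1)\le\alpha_0(n)+C\Delta_n(\mathcal C).$$

**Theorem 3.6:** Assume (A6) with $\mathcal C=\mathcal L$. Let the errors be any centered, strongly mixing, stationary Gaussian sequence with positive variance. Then Theorem 3.5 applies, and for every $\vartheta\in(0,1)$,
$$\alpha(2n+1)\le\alpha_0(n)+C\exp(-cn^{\vartheta}).$$
In particular, $\alpha$ satisfies (1.2) if and only if $\alpha_0$ does, with the same $\delta$ and $\nu$.

**Remark 2.** Let $W_t$ consist of the exogenous entries of $(\mathbf X_t,U_t)$. Then $(Y_t,\mathbf X_t,U_t)$ determines $(Y_t,W_t,\epsilon_t)$ and is a function of $(Y_t,\dots,Y_{t-p},W_t)$. Theorem 3.6 therefore decides condition (C6) of [7] for these models. It does not address the separate assumption $\mathbb E(\epsilon_t\mid\mathbf X_t,U_t)=0$ made there.

## 4. Examples and discussion

**Example 4.1.** Let the errors be Gaussian with $f(\lambda)$ of the order of $|\lambda|^{-2d}$ on $[-\pi,\pi]$, where $d<1/2$. This covers fractional noise and overdifferenced errors. Theorems 3.1, 3.2 and 3.4, with $P$ a power of $z-1$, give Table 1.

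**Table 1.** Exact order of $-\log\Delta_n$ for fractional errors.

| Memory parameter | Stable models $\mathcal M$ | Stable smooth models $\mathcal L$ |
|---|---|---|
| $d\le-1/2$ | bounded (no forgetting) | $n$ |
| $-1/2<d\le0$ | $n^{1+2d}$ | $n$ |
| $0<d<1/2$ | $n^{1-2d}\log n$ | $n^{1-2d}\log n$ |

The models used for Theorem 3.2 vary with $t$ and depend on $n$. In this example, however, the stretched exponential rates are attained by fixed, time-homogeneous, first-order models, and already by the marginal law of $Y_n$.

For $-1/2<d<0$, take $m(y)=\operatorname{frac}(y)$, the fractional part. For a fixed starting value,
$$\mathbb E\cos(2\pi Y_n)=\cos(2\pi Y_0)\exp\{-2\pi^2\operatorname{Var}(\epsilon_1+\dots+\epsilon_n)\},$$
and the variance has order $n^{1+2d}$. For $d>0$, a smooth model is given in Remark 3 of the Appendix. The exponent $n^{1-2d}\log n$, and the shift argument that produces it, are familiar from Gaussian persistence probabilities [18].

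Smoothness cannot be dropped from Theorem 3.6. Take $m(y)=\operatorname{frac}(y)$ and the 1-dependent errors $\epsilon_t=e_t-e_{t-1}$, with $e_t$ i.i.d. standard normal. By the law of large numbers, $e_t$ is a function of $(\epsilon_s)_{s\le t}$. Each $u\in[0,1)$ then gives a different non-anticipative stationary solution
$$Y_t=\operatorname{frac}(e_{t-1}+u)+\epsilon_t.$$
Randomizing $u$ gives one that is not ergodic.

**Example 4.2.** Consider the exponential autoregression simulated in [7], for which
$$m(\mathbf y)=(0.6+0.9e^{-y_1^2})y_1-(0.4+1.2e^{-y_1^2})y_2.$$
It violates the Chen–Tsay condition and satisfies (A2). We verify (A1) using the norm given by $\|\mathbf y\|_*^2=y_1^2-0.6y_1y_2+0.4y_2^2$.

Take four-step trajectories with $\|\mathbf y_0\|_*/(1+\max_{t\le4}|z_t|)\to\infty$, and divide them by $\|\mathbf y_0\|_*$. Every limit point satisfies $u_t=0.6u_{t-1}-k_tu_{t-2}$, where $k_t\in[0.4,1.6]$, and $k_t=0.4$ unless $u_{t-1}=0$.

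A step with $u_{t-1}\ne0$ multiplies the squared norm by $0.4$. A step with $u_{t-1}=0$ multiplies it by at most $6.4$. In the latter case $u_t,u_{t+1},u_{t+2}$ are proportional to $1,0.6,-0.04$, so the next three steps are of the first kind. Four steps therefore multiply the norm by at most $(6.4\times0.4^3)^{1/2}=0.64$.

By compactness and linear growth, every trajectory satisfies
$$\|\mathbf y_4\|_*\le0.7\|\mathbf y_0\|_*+C\big(1+\max_{t\le4}|z_t|\big),$$
which gives (A1). The stationary solution is thus strongly mixing for every strongly mixing Gaussian error process. By Theorems 3.1 and 3.5, it is geometrically mixing for all stationary Gaussian ARMA errors, invertible or not.

The other model simulated in [7] is explosive along some paths of its threshold variable and is not covered by (A1).

## 5. Conclusions

For stable autoregressions with Gaussian errors, the worst-case rate of forgetting is governed by the local masses of $f$ and $1/f$. The eigenvalue condition used for generalized least squares is exactly the condition for uniform geometric forgetting. For stable smooth models, the usual mixing assumption reduces to the same assumption on the inputs.

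Two questions remain open. The bounds in Remark 1 can differ by a logarithmic factor when $f$ has both zeros and poles, and Theorem 3.3 gives no rate for non-Gaussian errors.

## Appendix

### A. Proof of the main results

**Notation:** For a real sequence $x$, put $\hat x(\lambda)=\sum_tx_te^{it\lambda}$. For an even $g\ge0$ with $0<\int g<\infty$, let $\mathbf T_n(g)$ be the positive definite Toeplitz matrix with $x^\top\mathbf T_n(g)x=\int|\hat x|^2g$ for $x\in\mathbb R^n$. Thus $\mathbf V_n=\mathbf T_n(f)$. We write $\|\cdot\|$ for the operator norm and $|S|$ for the size of a set. Note that (A1) implies $|m_t(\mathbf y)|\le L(1+|\mathbf y|)$.

We use the Kashin–Tzafriri theorem (see [17, Theorem 1.1]) in its Gram matrix form. A positive semidefinite $k\times k$ matrix $\mathbf Q$ with unit diagonal has a principal submatrix of size at least $ck/\|\mathbf Q\|$ and norm at most $C$, where $c$ and $C$ are absolute constants.

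**Lemma 1.** Let $g$ be as above, and let $J\subset\{1,\dots,n\}$ be nonempty. There is a set $S\subset J$ such that
$$|S|\ge\frac{c|J|\int g}{n\,\omega_n(g)},\qquad \int|\hat x|^2g\le C|x|^2\int g$$
for every $x$ supported on a translate of $S$. The constants are absolute.

*Proof.* We first follow Gallagher's proof of the large sieve [19]. Divide the circle into equal arcs $I$ of length $\ell\in[1/(2n),1/n]$. For $x\in\mathbb R^n$,
$$\sup_I|\hat x|^2\le2\pi\int_I\big(\ell^{-1}|\hat x|^2+2|\hat x||\hat x'|\big).$$
By the Cauchy–Schwarz inequality and Parseval's identity, these suprema sum to at most $Cn|x|^2$. Hence $\|\mathbf T_n(g)\|\le Cn\,\omega_n(g)$.

Apply the Kashin–Tzafriri theorem to the submatrix of $\mathbf T_n(g)/\int g$ indexed by $J$. Translation of $x$ does not change $|\hat x|$. □

In the next two lemmas, $P\in\mathcal P$ has degree $r$, and either $m\in\mathcal L$, or $P=1$ and $m\in\mathcal M$. Given $N>r$ and $\sigma>0$, a *perturbation at $s$* is a sequence $\xi^{(s)}=\sigma P*v$, where $v_{s+1},\dots,v_{s+N-r}$ are independent standard normal and all other $v_t$ are zero. It is supported on the block $\{s+1,\dots,s+N\}$.

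**Lemma 2.** There is an $N$, depending only on $P,p,L,\gamma$, such that for every $\sigma>0$ the following holds with a constant $C_1$ independent of $m$, $s$ and $A$. Let $A\ge1$, $|\mathbf y_s|\le A$, and $|\eta_t|\le A$ on the block. Then the law of the state $\mathbf y_{s+N}$ produced by the errors $\eta+\xi^{(s)}$ is at least $e^{-C_1A^2}$ times the uniform law on the unit ball of $\mathbb R^p$.

*Proof.* Let $s=0$. If $P=1$, take $N=p$. The density of $(y_1,\dots,y_p)$ is the product of the $N(0,\sigma^2)$ densities at the points $y_t-m_t(\mathbf y_{t-1})-\eta_t$. On the unit ball these points are $O(A)$, which proves the claim.

Now let $r\ge1$. Put
$$H=\{P*v:v\in\mathbb R^{N-r}\}\subset\mathbb R^N,\qquad H_0=\{\xi\in H:\xi_t=0\text{ for }t>N-p\}.$$
For $N>r+p$, these spaces have dimensions $N-r$ and $N-r-p$. The perturbation is a nondegenerate Gaussian vector in $H$.

*Step 1: vectors in $H^\perp$ have small coordinates.* Fix $\tau>0$. Since $P$ has no zeros in the open disc, its polynomial multiples are dense in the Hardy space of the disc. Some real multiple of $P$ therefore has a coefficient vector within $\tau$ of $(1,0,\dots,0)$. Its reversal is also a multiple of $P$, because the reversal of $P$ is $\pm P$.

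For large $N$, translates of these two vectors show that every coordinate vector of $\mathbb R^N$ is within $\tau$ of $H$. Hence
$$\max_t|w_t|\le\tau|w|\quad\text{for all }w\in H^\perp. \tag{A.1}$$

*Step 2: every target can be reached.* Fix $u\in H_0$ and $\mathbf x\in\mathbb R^p$, both of norm at most one. For $w\in H^\perp$, define $\xi(w)\in\mathbb R^N$ as follows. Set $\xi_t=u_t+w_t$ for $t\le N-p$, and choose the last $p$ coordinates so that the errors $\eta+\xi$ give $\mathbf y_N=\mathbf x$.

The map $w\mapsto\xi(w)$ is continuous by (A2). By (A1) and (A.1), its last $p$ coordinates are bounded by $K(A+\tau|w|)$, where $K$ depends only on $p,L,\gamma$. Since $w^\top u=0$,
$$w^\top\xi(w)\ge(1-p\tau^2)|w|^2-pK\tau|w|(A+\tau|w|).$$
Choose $\tau$ with $p\tau^2(1+K)\le1/2$ and $pK\tau\le1/4$. This fixes $N$, and the right side is then positive when $|w|=A$.

By Brouwer's theorem, the projection of $\xi(w)$ onto $H^\perp$ vanishes for some $w$ with $|w|\le A$. For this $w$ we have $\xi(w)\in H$ and $|\xi(w)|\le CA$. The projection of $\xi(w)$ onto $H_0$ is $u$, since vectors in $H_0$ are orthogonal to $w$ and vanish in the last $p$ coordinates.

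*Step 3: a lower bound for the measure.* Let $G:H\to H_0\times\mathbb R^p$ send $\xi$ to its projection onto $H_0$ and the resulting state $\mathbf y_N$. The two spaces have equal dimension. By Step 2, the image of $\{|\xi|\le CA\}$ contains the product of the unit balls. By (A1) and (A2), $G$ has Lipschitz constant at most $CA^C$ on $\{|\xi|\le CA\}$.

Consequently, for each Borel subset $B$ of the unit ball of $\mathbb R^p$,
$$\operatorname{Leb}\{\xi\in H:|\xi|\le CA,\ \mathbf y_N\in B\}\ge cA^{-C}\operatorname{Leb}(B).$$
The Gaussian density on this set is at least $ce^{-CA^2}$. □

**Lemma 3.** Let $S\subset[n/2,n-N]$ be a nonempty set of integers with gaps at least $N$. Let $(\eta,\zeta,\mathbf Y_0,\mathbf Y_0')$ be arbitrary random elements, where $\eta$ is a real sequence. One can construct $\xi$ and $\xi'$ with the following properties.

Each is a sum of independent perturbations at the points of $S$, and each is independent of $(\eta,\zeta,\mathbf Y_0,\mathbf Y_0')$. For $A\ge4L$, the solutions driven by $\eta+\xi$ and $\eta+\xi'$ satisfy
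$$\mathbb P(\mathbf Y_n\ne\mathbf Y_n')\le\gamma^{n/2}\,\mathbb E(|\mathbf Y_0|+|\mathbf Y_0'|)+\exp\big(-\tfrac12|S|e^{-C_1A^2}\big)+\mathbb P(\mathcal B). \tag{A.2}$$
Here $\mathcal B$ is the event that $Z_s>A/(2L)$ for at least half of the $s\in S$, where
$$Z_s=\sum_{k\ge0}\gamma^k\big(|\eta_{s-k}|+|\xi_{s-k}|+|\xi'_{s-k}|\big)+\sum_{k=1}^N|\eta_{s+k}|.$$
On $\{\mathbf Y_n=\mathbf Y'_n\}$, the two solutions agree at all later times.

*Proof.* Condition on $(\eta,\zeta,\mathbf Y_0,\mathbf Y'_0)$ and treat the blocks in order. If $\mathbf Y_s=\mathbf Y_s'$, use the same perturbation for both solutions. Otherwise, couple the states at time $s+N$ maximally, and draw each perturbation from its conditional law given its terminal state. Each perturbation has the prescribed law given everything drawn before. This proves the claims on laws and independence.

Call $s$ good if $|\mathbf Y_s|$, $|\mathbf Y'_s|$ and all $|\eta_t|$ on its block are at most $A$. This is known before the perturbations at $s$ are drawn. By Lemma 2, at a good $s$ the solutions merge with conditional probability at least $q=e^{-C_1A^2}$. Once merged, they remain equal. The probability of meeting at least $|S|/2$ good points without merging is therefore at most $(1-q)^{|S|/2}$.

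If $\gamma^{n/2}(|\mathbf Y_0|+|\mathbf Y'_0|)\le1$, then (A1) bounds $|\mathbf Y_s|$ and $|\mathbf Y_s'|$ by $L(2+Z_s)$. In that case every $s$ with $Z_s\le A/(2L)$ is good. Markov's inequality now gives (A.2). The last assertion holds because $\xi$ and $\xi'$ vanish after time $n$. □

For the lower bounds, call $x\in\mathbb R^n$ *flat* if $\max(|x_t|,|x_{t+1}|)\ge1$ for $1\le t<n$. Put
$$\kappa_n(g)=\min\{x^\top\mathbf T_n(g)^{-1}x:\ x\text{ flat}\}.$$

**Lemma 4.** Let $g\ge0$ be even, with $0<\int g<\infty$.

(a) If $g$ satisfies (A5), then $\kappa_n(g)\le C/\omega_n(g)$.

(b) If $g$ is essentially unbounded and $\int1/g<\infty$, then $\kappa_n(g)=o(n)$.

*Proof.* For an arc $I$ with $\int_Ig>0$ and a phase $\varphi$, put
$$x_t=\frac{\int_I\cos(t\lambda+\varphi)\,g}{\int_Ig}.$$
The Cauchy–Schwarz inequality gives $(x^\top u)^2\le u^\top\mathbf T_n(g)u/\int_Ig$ for all $u\in\mathbb R^n$. Hence
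$$x^\top\mathbf T_n(g)^{-1}x\le\Big(\int_Ig\Big)^{-1}. \tag{A.3}$$

(a) We may assume $n\ge2/\lambda_*$. By evenness, some interval $I\subset[0,\pi]$ of length $1/n$ has mass at least $\omega_n(g)/2$. If it is not contained in $[\lambda_*/2,\pi-\lambda_*/2]$, it lies in the closure of one of the two intervals in (A5). Slide it to the end of that interval where the monotone function is larger. This loses only a constant factor of mass. Take $\varphi=0$.

If $I$ now has $0$ or $\pi$ as an endpoint, then $|x_t|\ge\cos1$ for all $t\le n$.

Otherwise $I\subset[\lambda_*/2,\pi-\lambda_*/2]$. Divide $I$ into $k$ equal parts and replace it by the heaviest part, with center $\lambda_0$. Then $|x_t-\cos t\lambda_0|\le1/(2k)$, while
$$|\cos t\lambda_0|+|\cos(t+1)\lambda_0|\ge\sin\lambda_0\ge\sin(\lambda_*/2).$$
Take $k$ to be a large constant. In both cases a constant multiple of $x$ is flat, and (A.3) applies.

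(b) By Lebesgue's differentiation theorem, $n\,\omega_n(g)\to\infty$. Let $I$ attain $\omega_n(g)$. Then $|\int_Ie^{it\lambda}g|\ge\cos(1/2)\int_Ig$ for $t\le n$.

Fix $M\ge1$. Averaging over $\varphi$ gives a phase for which $M|x_t|<1$ at no more than $Cn/M$ indices. Add independent symmetric values $\pm2$ to $Mx$ at these indices. The resulting vector is flat.

The diagonal entries of $\mathbf T_n(g)^{-1}$ are at most $\int1/g$, because $u_t^2\le\int|\hat u|^2g\cdot\int1/g$. Taking expectations over the signs gives
$$\kappa_n(g)\le M^2/\omega_n(g)+Cn/M.$$
Divide by $n$, let $n\to\infty$, and then let $M\to\infty$. □

For $x\in\mathbb R^n$, let $D(x)$ be the squared $L^2$ distance from $\sum_{t=1}^nx_t\epsilon_t$ to the closed linear span of $\{\epsilon_t:t\le0\text{ or }t>n\}$. Part (a) below is the classical duality of Kolmogorov's interpolation theory.

**Lemma 5.** Assume (A4).

(a) $D(x)\le\sup\{(x^\top u)^2:\ u\in\mathbb R^n,\ \int|\hat u|^2/f\le1\}$, with $0/0=0$.

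(b) Let $x$ be flat. If the errors are Gaussian, or if $D(x)=0$, then $\Delta_n(\mathcal M)\ge\frac23e^{-2\pi^2D(x)}$.

*Proof.* (a) Suppose $D(x)>0$. Let $\phi\in L^2(f)$ represent the residual of the projection, normalized to variance one. Its covariances $u_t$ with $\epsilon_t$ are the Fourier coefficients of $\phi f$, and they vanish outside $\{1,\dots,n\}$. Thus $\phi f=\hat u$, $\int|\hat u|^2/f=1$ and $x^\top u=D(x)^{1/2}$.

(b) Put $x_0=1$, and call $t$ active if $|x_t|\ge1$. An inactive time is preceded by an active one. Define a function of $\mathbf Y_t$ by
$$R_t=\begin{cases}x_tY_t,&t\text{ active},\\ x_{t-1}Y_{t-1}+x_tY_t,&t\text{ inactive}.\end{cases}$$
Let $m_t=\operatorname{frac}(R_{t-1})/x_t$ for active $t\in[1,n]$, and $m_t=0$ otherwise. This model satisfies (3.1). Moreover, $R_t\equiv R_{t-1}+x_t\epsilon_t\pmod 1$ for $1\le t\le n$.

Take $\zeta=(\epsilon_t)_{t\le0}$, and let $\Pi$ be the projection in the definition of $D(x)$. It is a function of $\zeta$ and $(Y_t)_{t>n}=(\epsilon_t)_{t>n}$. For a fixed starting value,
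$$\mathbb E\cos\{2\pi(R_n-\Pi)\}=\cos(2\pi Y_0)\,e^{-2\pi^2D(x)}.$$
Compare $\mathbf Y_0=\mathbf 0$ with $\mathbf Y_0'=(1/2,0,\dots,0)^\top$. The left side of (2.2) is then at least $e^{-2\pi^2D(x)}$. □

**Lemma 6.** Assume (A3). If $\kappa\ge\max\{1,\kappa_n(f)\}$, then $\Delta_n(\mathcal L)\ge\exp\{-C\kappa\log(e+n/\kappa)\}$.

*Proof.* Take a flat $x$ with $x^\top\mathbf V_n^{-1}x\le\kappa$, and put $x_0=1$. For $1\le t\le n$, choose $j=j(t)\in\{1,2\}$ with $t-j\ge0$ and $|x_{t-j}|\ge1$. Let $\chi$ be smooth, odd and nondecreasing, with $\chi'\le3$ and $\chi=1$ on $[1/2,\infty)$.

For $A\ge1$, put $h_t=10Ax_t$, $\ell_0=0$ and $\ell_t=A\operatorname{sgn}(x_{t-j})$. Define
$$m_t(\mathbf y)=\ell_t+A\,\chi\big((y_j-h_{t-j}-\ell_{t-j})/A\big),\qquad1\le t\le n,$$
and $m_t=0$ for $t>n$. Then $|m_t|\le2A$, and $m_t(\mathbf y)=0$ when $|y_j|\le8A$. Hence (3.1) and (A2) hold.

Start two solutions at $Y_0^\pm=10A\pm A$, with the other coordinates zero, and use the same errors for both. Each $m_t$ is nondecreasing, so $Y_t^+\ge Y_t^-$ always. On the event $\mathcal E=\{|\epsilon_t-h_t|\le A/2,\ 1\le t\le n\}$, induction gives $|Y_t^\pm-(h_t+\ell_t\pm A)|\le A/2$. Therefore
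$$\mathbb P(Y_n^+>h_n+\ell_n)-\mathbb P(Y_n^->h_n+\ell_n)\ge\mathbb P(\mathcal E).$$

By Jensen's inequality, shifting a symmetric set by $h$ multiplies its $N(0,\mathbf V_n)$ measure by at least $\exp(-h^\top\mathbf V_n^{-1}h/2)$. By Šidák's inequality [20], the centered Gaussian measure of a centered cube is at least the product of the marginal probabilities. With $\sigma_0^2=\int f$, for large $A$ we obtain
$$\mathbb P(\mathcal E)\ge e^{-50A^2\kappa}\big(1-2e^{-A^2/(8\sigma_0^2)}\big)^n.$$

Take $A^2=\max(1,16\sigma_0^2)\log(e+n/\kappa)$. Then $2e^{-A^2/(8\sigma_0^2)}\le\min(1/2,\kappa/n)$, so the last factor is at least $e^{-2\kappa}$. Dividing by the normalization $1+20A$ in (2.2) only changes $C$. □

**Remark 3.** In Example 4.1 with $d>0$, one may use the single smooth model
$$m(y)=\sum_{k\ge0}10^k\{1+\chi(10^{-k}y-20)\}.$$
It is nondecreasing and satisfies (3.1) and (A2). For $A=10^k$ and $|y-20A|\le3A/2$, it equals $\ell+A\chi(y/A-20)$ with a constant $\ell\in[A,2A]$.

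The preceding proof applies with $Y_0^\pm=20A\pm A$, the constant shift $h_t=20A-\ell$, and $A^2$ a large multiple of $\log n$. By [21], $\mathbf 1^\top\mathbf V_n^{-1}\mathbf 1=O(n^{1-2d})$. This gives the lower bound $\exp(-Cn^{1-2d}\log n)$.

**Proof of Theorem 3.1.**

We may assume that $n$ is large. Write $a=a_n(P)$ and $b=b_n$, and put
$$\theta=\min(1,b/a),\qquad g=|P|^2/f+\theta f.$$
Then $c\le\int g\le C$ and $\omega_n(g)\le2/a$. Take $N$ from Lemma 2, and apply Lemma 1 to the multiples of $N$ in $[n/2,n-N]$. We obtain a set $S$ with $|S|\ge ca$ such that
$$\int|\hat x|^2|P|^2/f\le C_2|x|^2,\qquad\int|\hat x|^2f\le C_2|x|^2/\theta \tag{A.4}$$
whenever $x$ is supported on a translate of $S$.

*Step 1: splitting the errors.* Let $v$ be supported on $S+\{1,\dots,N-r\}$, a union of at most $N$ disjoint translates of $S$. By (A.4), $\int|\hat v|^2|P|^2/f\le NC_2|v|^2$. For every finitely supported $x$, Parseval's identity and the Cauchy–Schwarz inequality then give
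$$\{x^\top(P*v)\}^2\le NC_2|v|^2\int|\hat x|^2f.$$

Take $\sigma^2=1/(NC_2)$, and let $\xi$ be a sum of independent perturbations at the points of $S$. Maximizing over $|v|=1$ shows that $\operatorname{Var}(x^\top\xi)\le\operatorname{Var}(x^\top\epsilon)$. Hence $\epsilon$ has the law of $\eta+\xi$, where $\eta$ is a centered Gaussian sequence independent of $\xi$.

An admissible triple can be represented as a function of the errors up to time $0$ and an independent uniform variable. Since $\xi_t=0$ for $t\le0$, we can construct it from $\eta$ and that uniform variable. Lemma 3 then couples the two laws in (2.2), so their distance is bounded by (A.2).

*Step 2: bounding $\mathbb P(\mathcal B)$.* Write $Z_s=\sum_jw_j|G_{j,s}|$, with total weight $K=3/(1-\gamma)+N$. Each vector $G_j=(G_{j,s})_{s\in S}$ is the restriction of $\eta$, $\xi$ or $\xi'$ to a translate of $S$. It is centered Gaussian, and its covariance is dominated by that of the corresponding restriction of $\epsilon$. This covariance has trace at most $|S|\int f$ and, by (A.4), norm at most $C_2/\theta$.

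Put $u=\theta/(4C_2)$. Diagonalization gives $\mathbb Ee^{u|G_j|^2}\le\exp(2u|S|\int f)$. Also $\sum_sZ_s^2\le K\sum_jw_j|G_j|^2$. By convexity,
$$\mathbb E\exp\Big(uK^{-2}\sum_{s\in S}Z_s^2\Big)\le\exp\Big(2u|S|\int f\Big).$$
On $\mathcal B$ we have $\sum_sZ_s^2\ge|S|A^2/(8L^2)$. Thus, for $A$ at least a suitable constant $A_0\ge4L$,
$$\mathbb P(\mathcal B)\le\exp(-cA^2\theta|S|)\le\exp\{-cA^2\min(a,b)\}.$$

*Step 3: choosing the level.* Take $A^2=A_0^2+\log(1+a/b)/(2C_1)$. Then
$$A^2\min(a,b)\ge c\,b\log(1+a/b),\qquad |S|e^{-C_1A^2}\ge\frac{c\,a}{\sqrt{1+a/b}}\ge c\,b\log(1+a/b).$$
The last step uses $\log(1+x)\le x/\sqrt{1+x}$. Finally, $b\log(1+a/b)\le a\le Cn$, so the first term of (A.2) also obeys the required bound. □

**Proof of Theorem 3.2.**

Suppose first that $1/f$ is integrable. It also satisfies (A5), and Lemma 5(a) gives $D(x)\le x^\top\mathbf T_n(1/f)^{-1}x$. The first bound follows from Lemmas 4(a) and 5(b).

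If $1/f$ is not integrable, there is a frequency $\lambda_0$ such that $1/f$ is not integrable on any neighborhood of it. Every $u$ in Lemma 5(a) then has $\hat u(\lambda_0)=0$. Hence $D(x)=0$ for $x_t=M\cos(t\lambda_0+\varphi)$. Choose $\varphi$ so that none of these $n$ cosines vanishes, and $M$ so large that $x$ is flat. Lemma 5(b) gives
$$\Delta_n(\mathcal M)\ge2/3. \tag{A.5}$$
This case uses only (A4).

The second bound follows from Lemma 4(a) with $g=f$ and Lemma 6 with $\kappa=Cb_n$, since $c\le b_n\le Cn$. □

**Proof of Theorem 3.3.**

We show that finitely many perturbations at random times cannot be detected. Take $N$ from Lemma 2 and $\sigma=1$.

By assumption, the law of $\epsilon+\xi^{(0)}$, with $\xi^{(0)}$ independent of $\epsilon$, has a density $\Lambda$ with respect to the law of $\epsilon$. If $T$ is the shift, the density of $\epsilon+\xi^{(s)}$ is $\Lambda\circ T^s$. Let $s$ be independent and uniform on $l$ consecutive integers. The mean ergodic theorem gives
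$$d_{\rm TV}(\epsilon+\xi^{(s)},\epsilon)=\rho_l:=\tfrac12\,\mathbb E\Big|\frac1l\sum_{j=1}^l\Lambda(T^j\epsilon)-1\Big|\to0.$$

Fix $k$. Choose $k$ intervals of $l$ integers in $[n/2,n-N]$, at mutual distance at least $N$, with $l\to\infty$ as $n\to\infty$. Form $S$ by choosing one point uniformly and independently from each. Adding an independent sequence does not increase total variation distance. By the triangle inequality, the sum $\xi$ of the $k$ perturbations satisfies $d_{\rm TV}(\epsilon+\xi,\epsilon)\le k\rho_l$.

Represent the admissible triple as in the proof of Theorem 3.1. Replacing $\epsilon$ by $\epsilon+\xi$ leaves the triple unchanged and moves each law in (2.2) by at most $k\rho_l$.

Now apply Lemma 3 conditionally on $S$, with $\eta=\epsilon$. We have $\mathbb E(Z_s\mid S)\le C$ uniformly in $k$ and $n$, so Markov's inequality gives $\mathbb P(\mathcal B)\le C/A$. Consequently,
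$$\Delta_n\le2k\rho_l+\gamma^{n/2}+\exp\big(-\tfrac12ke^{-C_1A^2}\big)+C/A.$$
Let $n$, $k$ and $A$ tend to infinity, in that order. □

**Proof of Theorem 3.4.**

*Sufficiency in (i) and (ii).* Shepp's theorem [22] states that an i.i.d. sequence with a density as in (A4) has a law equivalent to that of each of its translates by a square-summable sequence.

Suppose that $\int|P|^2/f<\infty$ and that $v$ is finitely supported. Then $\hat u=P\hat v/\hat\psi$ defines a real square-summable sequence $u$. Replacing $e$ by $e+u$ replaces $\epsilon$ by $\epsilon+P*v$. Linear processes are ergodic, so Theorem 3.3 applies.

*Necessity in (i) and (ii).* For (i), use (A.5).

For (ii), suppose that no $P\in\mathcal P$ has $\int|P|^2/f<\infty$. Then no nonzero real polynomial has this property, since factors without zeros on the circle do not affect integrability. By Lemma 5(a), each of $\epsilon_1,\dots,\epsilon_n$ is a function of the errors outside $\{1,\dots,n\}$.

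Take $m_t(\mathbf y)=y_1/4$ and $\zeta=(\epsilon_t)_{t\le0}$. Then $Y_0$ can be recovered from $\zeta$ and $(Y_t)_{t\ge n}$. The starting values $0$ and $1/2$ give $\Delta_n(\mathcal L)\ge2/3$.

*Part (iii).* The eigenvalues of $\mathbf T_n(f)$ lie between the essential infimum and supremum of $f$, and the extreme ones converge to these values. The eigenvalue condition therefore says that $f$ and $1/f$ are essentially bounded. In that case $a_n$ and $b_n$ have order $n$, and Theorem 3.1 gives geometric decay.

Conversely, suppose the decay is geometric. By (i), $1/f$ is integrable. If $1/f$ were unbounded, Lemmas 4(b) and 5 would give $\Delta_n(\mathcal M)\ge e^{-o(n)}$. If $f$ were unbounded, Lemmas 4(b) and 6 would give the same bound. Both are contradictions. □

**Proof of Theorem 3.5.**

We apply (2.2) conditionally on $W$, with shifted time origins.

*Existence.* Let $Y^{(k)}$ start from $\mathbf 0$ at time $-k$. By (A1), $\mathbb E|\mathbf Y_t^{(k)}|\le C$. For $k'>k>-s$, the laws of $(W,(\mathbf Y_t^{(k)})_{t\ge s})$ and $(W,(\mathbf Y_t^{(k')})_{t\ge s})$ are within $C\Delta_{s+k}$ in total variation.

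These laws therefore converge for each $s$. The limits are consistent and define a process $(W,Y)$ on $\mathbb Z$. It is stationary, because a time shift replaces $k$ by $k+1$. If we put $\epsilon_t=Y_t-m(W_t,\mathbf Y_{t-1})$, the inputs have the prescribed law.

To check that this solution is non-anticipative, let $F$ be a bounded function of finitely many $(Y_t,W_t,\epsilon_t)$ with $t\le s$. Let $G$ be a bounded function of the inputs after time $s$, and $\bar G$ its conditional expectation given the inputs up to time $s$. For each large $k$, the solution $Y^{(k)}$ satisfies $\mathbb E\{F(G-\bar G)\}=0$.

The law of the inputs does not depend on $k$, and $G-\bar G$ is an $L^1$ limit of bounded functions of finitely many inputs. The identity therefore passes to the limit.

*Uniqueness.* For any stationary solution, letting $s\to-\infty$ in (A1) gives
$$|\mathbf Y_t|\le L\Big(1+\sum_{k\ge0}\gamma^k|\epsilon_{t-k}|\Big).$$
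Thus $\mathbb E|\mathbf Y_t|\le C$. If the solution is non-anticipative, its state at time $-k$ is admissible given $W$. Comparing it with $Y^{(k)}$ and letting $k\to\infty$ identifies its law.

*Mixing.* The lower bound is immediate. For the upper bound, put $\mathbf Z_t=(Y_t,W_t,\epsilon_t)$, and define $\tilde{\mathbf Z}_t$ likewise from the solution restarted at $\mathbf 0$ at time $n$. By (2.2), the laws of
$$\big((\mathbf Z_t)_{t\le0},(\mathbf Z_t)_{t>2n}\big)\quad\text{and}\quad\big((\mathbf Z_t)_{t\le0},(\tilde{\mathbf Z}_t)_{t>2n}\big)$$
are within $C\Delta_n$.

Let $F$ and $G$ be indicators of events determined by the first and second components of the latter pair. Then $G$ is a function of the inputs after time $n$. Since the solution is non-anticipative, $\operatorname{Cov}(F,G)$ is unchanged when $F$ is replaced by its conditional expectation given the inputs up to time $0$. This variable takes values in $[0,1]$, so $|\operatorname{Cov}(F,G)|\le\alpha_0(n)$. Returning to the first pair changes the covariance by at most $2C\Delta_n$. □

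**Proof of Theorem 3.6.**

By the Helson–Sarason theorem ([23]; see [24, Theorem 7.1]), a nondegenerate, strongly mixing, stationary Gaussian sequence has a spectral density
$$f=|Q|^2\exp(u+\tilde v).$$
Here $Q$ is a polynomial, $u$ and $v$ are real and continuous, and $\tilde v$ is the conjugate function of $v$. By Zygmund's theorem [25, Chapter VII], $\exp(q|\tilde v|)$ is integrable for every finite $q$.

Choose $P\in\mathcal P$ divisible by the factor of $Q$ that contains its zeros on the unit circle. Then $f$ and $|P|^2/f$ belong to $L^q$ for every finite $q$. Hölder's inequality gives $a_n(P)\ge cn^{1-1/q}$ and $b_n\ge cn^{1-1/q}$.

Since $b\log(1+a/b)\ge\min(a,b)\log2$, Theorem 3.1 yields $\Delta_n(\mathcal L)\le C\exp(-cn^\vartheta)$ for every $\vartheta\in(0,1)$. Theorem 3.5 gives the stated bound. The assertion about (1.2) follows from this bound, the monotonicity of $\alpha$, and $\alpha\ge\alpha_0$. □
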